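\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label={(\alph*)}}

\title{A Classification of Approximately $G$-Invariant\\ Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unconstrained network trained on symmetric data is typically only approximately invariant, whereas the classification of $G$-invariant shallow ReLU networks by Agrawal and Ostrowski assumes exact invariance. Does the classification survive an error? In this paper, we prove that it does. If a shallow network with $n$ hidden neurons is within $\eps$ in $L^2$ of any $G$-invariant function, then it is within $Cn^{5/2}\eps$ of a sum of classified architectures with at most $n$ hidden neurons in total. The constant $C$ is absolute. The input dimension and the compact orthogonal group $G$ are arbitrary, and nothing is assumed about the size or separation of the weights. The bound holds for networks with biases under a Student input law, and for bias-free networks under every rotation-invariant law of finite variance. Cyclic rotation groups show that the factor $n^{5/2}$ is optimal. For Gaussian inputs and arbitrary biases, we prove the same statement with the factor $n^{13/2}$. The exact classification is the case $\eps=0$.
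\end{abstract}

\section{Introduction}

A neural network can acquire a symmetry by design or by training. For single-hidden-layer or ``shallow'' neural networks (SNNs) with ReLU activation, the possible designs are known. For every finite orthogonal group $G$, \citet[Thm.~4]{ao22} classify the $G$-invariant SNNs ($G$-SNNs). Each is a sum of irreducible architectures, on whose hidden neurons $G$ acts by signed permutations.

Their proof uses the uniqueness of a canonical parameterization, and this uniqueness is unstable. Nearly parallel neurons can carry huge coefficients that almost cancel, and one neuron can be imitated by its neighbors. The classification is therefore silent about a network whose invariance error is positive, however small. One can restore invariance by averaging over $G$, but this multiplies the width by as much as $|G|$, which is $m!$ for the permutations of $m$ inputs. We thus ask: Is every approximately invariant SNN close to a $G$-SNN of \emph{the same width}, and how close?

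Theorem~\ref{thm:main} answers this question. An SNN of width $n$ at distance $\eps$ from the invariant functions is at distance $O(n^{5/2}\eps)$ from a sum of classified architectures of total width at most $n$. The bound is linear in $\eps$ and uniform over all dimensions, compact groups, and weights. It holds in the Gaussian norm in which the bias is treated as one more weight, which corresponds to a Student law on the inputs. Proposition~\ref{prop:lower} gives a matching lower bound. For standard Gaussian inputs, we obtain the same optimal factor without biases and the factor $n^{13/2}$ with them.

The work closest to ours extends the exact classification. \citet{ao23} construct deep invariant architectures from signed permutation representations. \citet{bk23} study when equivariance forces layerwise equivariance, and \citet{smbk26} prove that it does for all weakly identifiable parameters. \citet{r26} classifies the parameter symmetries of shallow ReLU networks. These results concern exact identities between functions. \citet{mhks24} do allow approximate invariance, but they assume nearly orthonormal weights and a bound on a modulus of identifiability, and they recover the multiplication table of $G$. \citet{xbb21} prove stable identifiability for ReLU networks whose neurons are separated.

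Our theorem also bounds the price of enforcing invariance at a fixed width. \citet{cqtht26} show that this price can be positive, and they remove it by enlarging the width $|G|$ times, using group averaging as in \citet{y22}. We know of no earlier bound at equal width.

Several of our tools have precedents. Nearby neurons are grouped together by \citet{zgj21}, who also detect them with test functions, and they are clustered at multiple scales by \citet{cdgkm23}. We use the partition of unity of \citet{hp70}, and our removal of crowded balls follows the idea of Cartan's lemma in potential theory.

In Sec.~\ref{sec:clusters}, we develop estimates for clusters of neurons. In Sec.~\ref{sec:gsnn}, we combine them with the geometry of group orbits and state the main theorem. Section~\ref{sec:examples} gives examples, including the lower bound, and Secs.~\ref{sec:remarks}--\ref{sec:conclusion} discuss consequences and open questions. Proofs are in the supplementary material.

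\section{Clusters of neurons}
\label{sec:clusters}

\subsection{Preliminaries}

Let $G$ be a closed group of $m\times m$ orthogonal matrices. An SNN of \emph{width} at most $n$ is a function
\[ f(x)=\sum_{i=1}^n a_i|w_i\cdot x+b_i|+c\cdot x+d,\qquad x\in\RR^m. \]
Since $2\relu(t)=|t|+t$, these are the shallow ReLU networks, with the affine term kept apart as in the canonical form of \citet{ao22}. We call $f$ \emph{bias-free} if $d$ and all $b_i$ vanish.

Let $\|f\|^2=\EE f(X)^2$, where the input $X$ is rotation-invariant. The \emph{Student law} is that of $X=\xi/R$, with $\xi\sim N(0,I_m)$ and $R^2\sim\chi^2_3$ independent. It has identity covariance. The Haar average $Pf=\int_G f\circ g\,dg$ is the orthogonal projection onto the invariant functions. The \emph{invariance error} of $f$ is
\[ \eps=\|f-Pf\|,\qquad\text{so that}\qquad \eps\le\sup_{g\in G}\|f-f\circ g\|\le2\eps. \]
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. When they occur in a hypothesis, the constants in the conclusion depend only on those in the hypothesis. Distances between vectors are Euclidean, and $B(u,t)$ is a closed ball.

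We write a neuron as $|u\cdot z|$, where $u$ lies in a parameter space $\UU=\{u:\ip uu=1\}$. There are three settings, each with an exponent $\kappa$.
\begin{enumerate}
\item \emph{Student inputs}, $\kappa=5/2$. We identify $f$ with $|t|f(x/t)$, where $z=(x,t)$ is standard Gaussian in $\RR^{m+1}$. This preserves the norm, because weighting the law of $t$ by $t^2$ makes $t^2$ a $\chi_3^2$ variable. The form $\ip\cdot\cdot$ is the dot product, so $\UU$ is a \emph{sphere}. We put $E=\{\pm e\}$ with $e=(0,1)$.
\item \emph{Bias-free networks}, $\kappa=5/2$. Here $X$ has any rotation-invariant law with $0<\EE|X|^2<\infty$. By homogeneity the norm is proportional to the Gaussian one. We take $z=x$ standard Gaussian, $\UU$ the unit \emph{sphere} of $\RR^m$, and $E=\emptyset$.
\item \emph{Gaussian inputs}, $\kappa=13/2$. We take $z=(x,1)$ with $x$ standard Gaussian, and $\ip{(w,b)}{(w',b')}=w\cdot w'$. Then $\UU$ is a \emph{cylinder}, and $E=\emptyset$.
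\end{enumerate}
The group $\Gamma=\{\pm\operatorname{diag}(g,1):g\in G\}$, or $\Gamma=\pm G$ in setting (b), acts isometrically on $\UU$. A \emph{measure} is a finitely supported signed measure $\lambda$ on $\UU$. It is \emph{even} if $\lambda(-u)=\lambda(u)$, and it defines the network $F_\lambda=\sum_u\lambda(u)|u\cdot z|$.

\subsection{Jets}

Away from their hyperplanes, a cluster of nearly parallel neurons acts like a \emph{jet},
\begin{equation}\label{eq:jet}
J(u,M)=\sign(u\cdot z)\,M\cdot z=\lim_{\eta\to0}\frac{|(u+\eta M)\cdot z|-|u\cdot z|}{\eta}.
\end{equation}
The limit holds in $L^2$ by dominated convergence. A jet is linear in its \emph{moment} $M$, and $J(u,au)=a|u\cdot z|$ is a single neuron. In setting (a), the affine functions of the input are the jets $J(e,M)$.

Given $u\in\UU$, decompose $M=M^\parallel u+M^\perp$ with $M^\parallel=\ip Mu$, and define the seminorm
\[ [M]_{u,t}=\theta(u)\bigl(t^{3/2}|M^\parallel|+t^{1/2}|M^\perp|\bigr). \]
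Here $\theta=1$ on the sphere and $\theta(w,b)=e^{-b^2/4}$ on the cylinder. This seminorm bounds the cost of moving a jet a distance $t$.

\begin{lemma}\label{lemma:jet}
Let $u\in\UU$ and $0<t\le1/|u|$.
\begin{enumerate}
\item If $v\in\UU$ and $|u-v|\le t$, then $[M]_{v,t}+\|J(u,M)-J(v,M)\|\lesssim[M]_{u,t}$.
\item The jet $J(u,M)$ is within $O([M]_{u,1/|u|})$ of zero on the sphere, and of an affine function on the cylinder.
\item If $t\le1/(2|u|)$ and $[V]_{u,t}\le\frac12[\gamma u]_{u,t}$, then $J(u,\gamma u+V)$ is within $O([V]_{u,t})$ of a single neuron $a|u'\cdot z|$ with $u'\in\UU\cap\operatorname{span}(u,V)$.
\end{enumerate}
\end{lemma}

\subsection{Compression}

Fix $n\ge1$ and $\eps>0$. An even measure $\lambda$ is \emph{small} if $F_\lambda$ is within $O(\eps)$ of zero on the sphere, or of an affine function on the cylinder. A \emph{witness} for a measure $\alpha$ at a point $u$ is a set $B\subset\UU\setminus\{u\}$ of $O(n)$ points such that $\alpha$ agrees outside $B$ with some small measure. Its quality is measured by
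\[ W(u,B)=\Bigl(\sum_{v\in B}|u-v|^{-4}\Bigr)^{3/8}, \]
which is subadditive in $B$ and at least $\dist(u,B)^{-3/2}$. The small measure may change from point to point. In our application, different neurons are tested by different group elements.

\begin{lemma}\label{lemma:moment}
Let $p\in\UU$ and $0<\Delta\le1/(20|p|)$. Let $\alpha$ be a measure on a set $A\subset B(p,\Delta)$ of $O(n)$ points, with a witness $B_u$ at each $u\in A$. Put $M=\sum_u\alpha(u)u$.
\begin{enumerate}
\item On the sphere, $[M]_{p,\Delta}\lesssim\eps\sum_{u\in A}\bigl(1+\Delta^{3/2}W(u,B_u)\bigr)$.
\item On the cylinder, if $\dist(u,B_u)\gtrsim\Delta/n$ for all $u\in A$, then $[M]_{p,\Delta}\lesssim n^{11/2}\eps$.
\end{enumerate}
\end{lemma}

Applying this along a hierarchy of clusters replaces a whole network by jets that are cheap to move.

\begin{lemma}\label{lemma:compress}
Let $\alpha$ be a measure on a set $T$ of at most $4n$ points. Let $D$ be a $1$-Lipschitz function on $T$ with $0<D(u)\le1/(20|u|)$. Suppose $\alpha$ has at each $u\in T$ a witness with $W(u,B_u)\lesssim(n/D(u))^{3/2}$. Then there are finitely many points $p_j\in T$ and vectors $M_j$ such that
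\[ \Bigl\|F_\alpha-\sum_jJ(p_j,M_j)\Bigr\|+\sum_j[M_j]_{p_j,D(p_j)}\lesssim n^\kappa\eps. \]
\end{lemma}

\section{Classification of approximate $G$-SNNs}
\label{sec:gsnn}

\subsection{The symmetry scale}

Let $f$ have width at most $n$ and invariance error at most $\eps$, where $\eps>0$. Up to an affine term, $f=F_\mu$ for an even measure $\mu$ on a set $S=-S\subset\UU\setminus E$ of at most $2n$ points. We regard $S$ as a budget. A $\Gamma$-orbit of neurons costs its cardinality, and by Eq.~\ref{eq:jet} an orbit of jets costs twice as much. The following scale records how far one must move from $u$ before the nearby budget pays for an orbit of jets:
\begin{align*}
N(u,t)&=|\{v\in S:\dist(v,\Gamma u)\le t\}|,\\
D_0(u)&=\inf\{t>0: 2|\Gamma y|\le N(u,t)\text{ for some }y\in\UU\cap B(u,t)\},\\
D(u)&=\min\{D_0(u),\ \dist(u,E),\ 1/(20|u|)\}.
\end{align*}
An empty infimum and a distance to the empty set are infinite.

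\begin{lemma}\label{lemma:scale}
The function $D$ is $\Gamma$-invariant, $1$-Lipschitz, and positive outside $E$.
\end{lemma}

\subsection{The symmetric part}

Below the scale $D$, there is room for at most one fully occupied orbit. The next lemma extracts these orbits and shows that what remains can be compressed.

\begin{lemma}\label{lemma:part}
There are a measure $\nu$ and finitely many points $q_k\in\UU$, closed subgroups $\Gamma_k\le\Gamma$ fixing $q_k$, numbers $\gamma_k$, and pairwise disjoint sets $S_k\subset S$ such that:
\begin{enumerate}
\item $|\Gamma:\Gamma_k|\le|S_k|$, and every point of $S_k$ is within $D(q_k)/10$ of $\Gamma q_k$.
\item $\|PF_\nu-\sum_kPJ(q_k,\gamma_kq_k)\|\lesssim n^\kappa\eps$.
\item The measure $\alpha=\mu-\nu$ and the function $D$ satisfy the hypotheses of Lemma~\ref{lemma:compress}.
\end{enumerate}
\end{lemma}

\subsection{The classification theorem}

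For $H\le G$, let $P_H$ be the orthogonal projection onto the vectors fixed by $H$. A \emph{classified network} is a function
\begin{equation}\label{eq:classified}
h(x)=\sum_k a_k\sum_{gH_k\in G/H_k}|(gw_k)\cdot x+b_k|+c\cdot x+d,\qquad c\in\ran(P_G).
\end{equation}
Here $w_k\neq0$, and $H_k$ is the stabilizer of $\pm(w_k,b_k)$, which is required to have finite index. Let $K_k$ be the stabilizer of $w_k$ and $\tau_k=|H_k:K_k|-1\in\{0,1\}$. Then $w_k\in\ran(P_{K_k}-\tau_kP_{H_k})$ and $\tau_kb_k=0$. For finite $G$, the summands are thus the irreducible $G$-SNNs of types 1 and 2 in \citet[Thm.~4]{ao22}, up to invariant affine terms.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $m,n\ge1$, let $G$ be any closed group of $m\times m$ orthogonal matrices, and let $f$ be any SNN of width at most $n$. Then there is a classified network $h$ such that
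\[ \sum_k|G:H_k|\le n\qquad\text{and}\qquad\|f-h\|\le Cn^\kappa\,\|f-Pf\| \]
in each of the following settings:
\begin{enumerate}
\item The input has the Student law, and $\kappa=5/2$.
\item The input has any rotation-invariant law with $0<\EE|X|^2<\infty$, the network $f$ is bias-free, and $\kappa=5/2$. In this case $h$ is bias-free.
\item The input is standard Gaussian, and $\kappa=13/2$.
\end{enumerate}
\end{thm}

For invariant $f$, the theorem gives $f=h$. In general, Lemmas~\ref{lemma:compress} and~\ref{lemma:part} approximate $Pf$ by orbits of neurons and orbits of small jets. A dichotomy then keeps the width at $n$. If the neurons near a jet are heavy, they absorb it by tilting slightly. If they are light, we merge them into the jet, which frees the budget to pay for it.

\section{Examples}
\label{sec:examples}

\subsection{The cyclic rotation group}

Place $n+1$ neurons at equal angles in the plane, remove one, and let its two neighbors imitate it. The result is very nearly invariant, yet no nonconstant invariant network has so few neurons. This shows that Thm.~\ref{thm:main}(a,b) is optimal.

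\begin{prop}\label{prop:lower}
Let $m=2$ and $n\ge2$, and let the input be Student or Gaussian.
\begin{enumerate}
\item There are a finite rotation group $G$ and a bias-free SNN $f$ of width $n$ such that every $G$-SNN $h$ of width at most $n$ satisfies $\|f-h\|\gtrsim n^{5/2}\|f-Pf\|>0$.
\item For every $n'\ge n$, there are such $G$ and $f$ for which every $G$-SNN $h$ of width at most $n'$ satisfies $\|f-h\|\gtrsim n^2\|f-Pf\|>0$.
\end{enumerate}
\end{prop}

\subsection{The symmetric group}

For the group of all permutations of the inputs, the theorem forces a narrow, approximately invariant network to be close to a sum-pooling architecture.

\begin{cor}\label{cor:sym}
Let $G$ be the group of all $m\times m$ permutation matrices, where $m\ge7$, and let $n<\binom m2$. Then the network in Thm.~\ref{thm:main} has the form $h(x)=\sum_{i=1}^m\psi(x_i,\,x_1+\dots+x_m)$ for an SNN $\psi$ in two variables.
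\end{cor}

\section{Remarks}
\label{sec:remarks}

\subsection{Numbers of hidden neurons}

Since $|t|=\relu(t)+\relu(-t)$, the network $h$ can be written as an ordinary ReLU network with at most $2n+2$ hidden neurons, which $G$ permutes without signs. Approximate invariance therefore implies closeness to a layerwise equivariant network. Extra neurons cannot remove the polynomial factor. By Prop.~\ref{prop:lower}(b), any width budget that depends only on $n$ leaves a factor of order at least $n^2$.

\subsection{Invariant targets}

Let $\phi\in L^2$ be any $G$-invariant target. Then $\|f-Pf\|\le\|f-\phi\|$, so Thm.~\ref{thm:main} gives
\[ \inf_h\|h-\phi\|\le(1+Cn^\kappa)\inf_f\|f-\phi\|. \]
Here $f$ ranges over all SNNs and $h$ over the $G$-SNNs, both of width at most $n$, and both bias-free in setting (b). The target $\phi=Pf$ from Prop.~\ref{prop:lower}(a) shows that, in settings (a) and (b), the worst ratio of the two errors has order exactly $n^{5/2}$.

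\section{Conclusion}
\label{sec:conclusion}

We extended the classification of $G$-SNNs to all approximately invariant SNNs, with no increase in width and with an error bound independent of the group, the dimension, and the weights. The bound is optimal in two of our three settings. For Gaussian inputs with biases, we only locate the optimal exponent between $5/2$ and $13/2$. We have not determined whether a width of $O(n)$ lowers the factor $n^{5/2}$ to $n^2$, and we have not addressed the cost of computing $h$. Biased networks under other input laws, vector-valued outputs, and deeper networks are further directions.

\appendix
\part*{Supplementary Material}

We use Vitali's covering lemma in the following form. Every family of balls of bounded radii has a disjoint subfamily whose fivefold enlargements cover the union of the family.

\section{Clusters of neurons}

\subsection{Jets}

Fix $u\in\UU$ and put $s=u\cdot z$. Then $s\sim N(b,1)$, where $b=0$ on the sphere and $b$ is the bias of $u$ on the cylinder. In both cases $|b|\le|u|$ and $\theta(u)^2=e^{-b^2/2}$. Let $z^\perp=z-su$ on the sphere and $z^\perp=(x-(w\cdot x)w,1)$ on the cylinder. Then $z^\perp$ is independent of $s$, and
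\begin{equation}\label{eq:split}
M\cdot z=M^\parallel s+M^\perp\cdot z^\perp .
\end{equation}
The last term is Gaussian with second moment $|M^\perp|^2$. Gaussian variables may have nonzero mean or zero variance throughout.

\begin{proof}[Proof of Lemma~\ref{lemma:jet}]
\textbf{(a)} We have $0\le1-\ip uv\le t^2/2$. Hence $\delta=\ip Mv-M^\parallel$ satisfies $|\delta|\le t^2|M^\parallel|+t|M^\perp|$. Also
\[ M-\ip Mv\,v=M^\perp+M^\parallel(u-v)-\delta v. \]
Since $t|v|\le2$ and $\theta(v)\lesssim\theta(u)$, we get $[M]_{v,t}\lesssim[M]_{u,t}$.

Next, $v^\parallel\ge1/2$ and $|v^\perp|\le t+t^2|u|/2\le2t$. By Eq.~\ref{eq:split}, the signs of $u\cdot z$ and $v\cdot z$ can differ only if $|s|\le4t|\zeta|$, where $\zeta=v^\perp\cdot z^\perp/(2t)$ is Gaussian with $\EE\zeta^2\le1$. On that interval the density of $s$ is at most $\theta(u)^2e^{4|\zeta|}$. Integrating over $s$ and then using H\"older's inequality,
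\[ \|J(u,M)-J(v,M)\|^2\lesssim\theta(u)^2\,\EE\Bigl[e^{4|\zeta|}\,t|\zeta|\bigl((t\zeta M^\parallel)^2+(M^\perp\cdot z^\perp)^2\bigr)\Bigr]\lesssim[M]_{u,t}^2. \]

\textbf{(b)} On the sphere, $\|J(u,M)\|=|M|$. On the cylinder we may assume $b\ge0$, since $J(-u,-M)=J(u,M)$. The jet equals the affine function $M\cdot z$ for $s>0$. For $s<0$ the density of $s$ is at most $\theta(u)^2e^{-b|s|-s^2/2}$. Its integrals there against $s^2$ and $1$ are $O(\theta(u)^2|u|^{-3})$ and $O(\theta(u)^2|u|^{-1})$. Now use Eq.~\ref{eq:split}.

\textbf{(c)} If $V^\perp=0$, take $u'=u$. Otherwise $\gamma\ne0$. Put $\gamma'=\gamma+V^\parallel$ and $y=V^\perp/\gamma'$. The hypothesis gives $|\gamma'|\ge|\gamma|/2$ and $|y|\le t$. The point $u'=(u+y)/\sqrt{1+\ip yy}\in\UU$ satisfies $|u'-u|\le|y|+|y|^2|u|\le2|y|$. Since $\gamma u+V$ is a multiple of $u'$, the jet $J(u',\gamma u+V)$ is a single neuron. By (a), the error is at most a constant times $[\gamma u+V]_{u,2|y|}\lesssim\theta(u)|y|^{1/2}|V^\perp|\le[V]_{u,t}$.
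\end{proof}

\subsection{Compression}

We first recall a version of the partition of unity of \citet{hp70}.

\begin{lemma}\label{lemma:pu}
Let finitely many points $y_u$ in $\RR$ or $\RR^5$ and radii $\ell_u>0$ be given. There are smooth functions $\varphi_u$, each compactly supported in the open ball of radius $\ell_u$ about $y_u$, whose sum is $1$ at all the given points. The derivatives of $\varphi_u$ of order $0\le j\le4$ are $O(\ell_u^{-j})$.
\end{lemma}
\begin{proof}
Go through the points by decreasing radius. Select $u$ unless $y_u\in B(y_v,\ell_v/2)$ for an earlier selected $v$. Let $\chi_u$ be a rescaling of a fixed $[0,1]$-valued bump, supported in the required ball and equal to $1$ on $B(y_u,\ell_u/2)$. For selected $u$, put $\varphi_u=\chi_u\prod_v(1-\chi_v)$, the product running over earlier selected $v$. Otherwise put $\varphi_u=0$. The sum telescopes to $1$ at each given point. By a volume comparison, any point lies in $O(1)$ selected balls of each dyadic size. The sum of $\ell_v^{-1}$ over the earlier selected balls containing it is therefore $O(\ell_u^{-1})$, and Leibniz's rule gives the bounds.
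\end{proof}

The next lemma is why the dimension does not enter on the sphere. Let $Y$ be a random linear map into $\RR^5$ with independent standard Gaussian entries, and put
\[ \NN_Y(\lambda)^2=\int_{\RR^5}\Bigl|\sum_v\lambda(v)e^{i\xi\cdot Yv}\Bigr|^2(1+|\xi|)^{-8}\,d\xi. \]

\begin{lemma}\label{lemma:proj}
Every even measure $\lambda$ on the sphere satisfies $\EE\,\NN_Y(\lambda)^2\lesssim\|F_\lambda\|^2$.
\end{lemma}
\begin{proof}
Let $Q_k=\sum_{v,v'}\lambda(v)\lambda(v')(v\cdot v')^k=|\sum_v\lambda(v)v^{\otimes k}|^2$. This is nonnegative and vanishes for odd $k$. For $|\xi|=s$, the expected squared modulus in the integral is
\[ \sum_{v,v'}\lambda(v)\lambda(v')e^{-s^2|v-v'|^2/2}=e^{-s^2}\sum_k\frac{s^{2k}}{k!}Q_k. \]
In polar coordinates it is integrated against $s^4(1+s)^{-8}\le\min(1,s^{-4})$. For $k\ge2$, Stirling's formula gives $\int_0^\infty e^{-s^2}s^{2k-4}\,ds/k!\lesssim k^{-5/2}$. Thus $\EE\,\NN_Y(\lambda)^2\lesssim\sum_k(1+k)^{-5/2}Q_k$.

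On the other hand, with $t=v\cdot v'$, the arc-cosine kernel formula \citep{cs09} gives
\[ \EE|v\cdot z||v'\cdot z|=\tfrac2\pi\bigl(\sqrt{1-t^2}+t\arcsin t\bigr). \]
This function equals $2/\pi$ at $0$, and its second derivative is $\frac2\pi(1-t^2)^{-1/2}$. Its Taylor coefficient of each even order $k$ is therefore $\gtrsim(1+k)^{-5/2}$. Summing against $\lambda(v)\lambda(v')$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:moment}]
Let $\lambda_u$ be a small measure that agrees with $\alpha$ outside $B_u$.

\textbf{(a)} Put $\ell_u=\min\{\Delta,\min_{v\in B_u}|Y(u-v)|\}$. A standard Gaussian vector in $\RR^5$ has a finite moment of order $-4$, so
\begin{equation}\label{eq:ell}
(\EE\,\ell_u^{-4})^{3/8}\lesssim\Delta^{-3/2}+W(u,B_u).
\end{equation}
Apply Lemma~\ref{lemma:pu} to the points $Yu$ with these radii. As $\varphi_u$ vanishes on $YB_u$, every function $\psi$ satisfies
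\[ \sum_{v\in A}\alpha(v)\psi(Yv)=\sum_{u\in A}\sum_v\lambda_u(v)(\varphi_u\psi)(Yv). \]
Let $\psi(y)$ be the constant $\Delta$ or a coordinate of $y-Yp$. The norm of $\varphi_u\psi$ in the Sobolev space $H^4(\RR^5)$ is then $\lesssim(\Delta+|Y(u-p)|)\ell_u^{5/2-4}$. Write $\alpha_0=\sum_v\alpha(v)$ and $\alpha_1=\sum_v\alpha(v)(v-p)$. Fourier inversion and the Cauchy--Schwarz inequality give
\[ \Delta|\alpha_0|+|Y\alpha_1|\lesssim\sum_{u\in A}(\Delta+|Y(u-p)|)\,\ell_u^{-3/2}\,\NN_Y(\lambda_u). \]
Take expectations, and use H\"older's inequality with exponents $8$, $8/3$, and $2$. By Eq.~\ref{eq:ell} and Lemma~\ref{lemma:proj},
\[ \Delta|\alpha_0|+|\alpha_1|\lesssim\eps\Delta\sum_{u\in A}\bigl(\Delta^{-3/2}+W(u,B_u)\bigr). \]
Since $M=\alpha_0p+\alpha_1$, multiplying by $\Delta^{1/2}$ proves (a).

\textbf{(b)} Use Eq.~\ref{eq:split} with base point $p$, and view networks as functions of $s$ for fixed $z^\perp$. A neuron $u\in A$ has $u^\parallel\ge1/2$ and $|u^\perp|\le2\Delta$. Its kink $s_u=-u^\perp\cdot z^\perp/u^\parallel$ is thus Gaussian with $\EE s_u^2\le16\Delta^2$.

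Fix $u\in A$. From each pair $\pm v$, choose a member closest to $u$. All points of $A$ are chosen. As $\lambda_u$ is even, $F_{\lambda_u}-2F_\alpha$ is a combination of chosen neurons $v\in B_u$. For such a $v$, put $\vartheta=v^\parallel/u^\parallel\in[-2,2]$ and $y=v-\vartheta u$. Then $\ip yp=0$, and the value of $v\cdot z$ at $s=s_u$ is $y\cdot z^\perp$.

We claim that $|y|\gtrsim\Delta/n$. We may assume $|y|\le\Delta$. The identity $1=\vartheta^2+2\vartheta\ip y{u-p}+\ip yy$ gives $\bigl|1-|\vartheta|\bigr|\le5\Delta|y|$. Hence
\[ |v-u|\le|v-\sign(\vartheta)u|\le|y|+5\Delta|y||u|\le2|y|, \]
which proves the claim.

A Gaussian variable $Z$ with $\EE Z^2=1$ satisfies $\Pr(|Z|\le t)\lesssim t$. Let $\ell$ be a sufficiently small constant times $\Delta/n^3$. A union bound over the $O(n^2)$ pairs $(u,v)$ shows that, with probability at least $0.9$, all the numbers $|y\cdot z^\perp|$ exceed $\ell$. Since $|v^\parallel|\le1$, each $F_{\lambda_u}-2F_\alpha$ is then affine on $|s-s_u|\le\ell$.

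On this event, apply Lemma~\ref{lemma:pu} to the points $s_u$ with the common radius $\ell$. Let $F_u$ be $F_{\lambda_u}$ minus an affine function, chosen so that $\|F_u\|\lesssim\eps$. Integration by parts gives
\[ \sum_{u\in A}\int(\varphi_u\psi)''F_u\,ds=4\sum_{v\in A}\alpha(v)v^\parallel\psi(s_v). \]
The right side is $4\Delta M^\parallel$ for $\psi=\Delta$, and $-4M^\perp\cdot z^\perp$ for $\psi(s)=s$. On the support of $\varphi_u$, the density of $s$ is $\gtrsim\theta(p)^2e^{-|bs_u|-s_u^2}$. The Cauchy--Schwarz inequality therefore yields
\[ \theta(p)\bigl(\Delta|M^\parallel|+|M^\perp\cdot z^\perp|\bigr)\lesssim\ell^{-3/2}\sum_{u\in A}(\Delta+|s_u|)\,e^{(|bs_u|+s_u^2)/2}\,\EE[F_u^2\mid z^\perp]^{1/2}. \]
Because $4\Delta\le1/5$ and $4\Delta|b|\le1/5$, another use of Cauchy--Schwarz bounds the expectation of the sum by $O(n\Delta\eps)$. The sum is thus $O(n\Delta\eps)$ with probability at least $0.9$. Also $|M^\perp\cdot z^\perp|\gtrsim|M^\perp|$ with probability at least $0.9$. The three events intersect, so $[M]_{p,\Delta}\lesssim n(\Delta/\ell)^{3/2}\eps\lesssim n^{11/2}\eps$.
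\end{proof}

To obtain the optimal exponent, we must cut clusters where they are sparse.

\begin{lemma}\label{lemma:cut}
A set $A$ of at most $4n$ points with diameter greater than $\Delta$ splits into nonempty sets $A',A''$ such that
\[ \sum_{u\in A'}W(u,A'')+\sum_{u\in A''}W(u,A')\lesssim(n/\Delta)^{3/2}. \]
In particular, $\dist(A',A'')\gtrsim\Delta/n$.
\end{lemma}
\begin{proof}
Let $p$ be an endpoint of a diameter, $t_u=|u-p|$, and $L=80n/\Delta$. Call $t\in\RR$ bad if, for some $s>0$, more than $Ls$ points $u$ satisfy $|t_u-t|\le s$. By Vitali's lemma, the bad set has measure at most $10\cdot4n/L=\Delta/2$. Choose $t\in(0,\Delta)$ that is not bad, and split $A$ according to whether $t_u<t$ or $t_u>t$. Rank the points on each side by $|t_u-t|$. The $i$th point on one side and the $j$th on the other are at least $(i+j)/L$ apart. The $i$th point thus contributes $O(L^{3/2}i^{-9/8})$, which is summable.
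\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:compress}]
Let $\Delta_j=2^{-j}\Delta_0$ with $\Delta_0=1+\operatorname{diam}T$. Start with the single cell $T$ at level $0$. Obtain the cells of level $j$ from those of level $j-1$ by applying Lemma~\ref{lemma:cut} with $\Delta=\Delta_j$ until all diameters are at most $\Delta_j$. Fewer than $4n$ splits occur in total. For each set $A$ that occurs as a cell, fix $p_A\in A$ and put $M_A=\sum_{u\in A}\alpha(u)u$.

Call a cell $A$ of level $j$ \emph{fine} if $\Delta_j\le\min_AD$. Children of fine cells are fine, the cell of level $0$ is not, and for large $j$ all cells are fine singletons. A fine cell is \emph{maximal} if its parent is not fine. It is \emph{relevant} if it is maximal or differs as a set from its parent. There are $O(n)$ relevant cells. We claim that
\begin{equation}\label{eq:tree}
\sum_{(A,j)\text{ relevant}}[M_A]_{p_A,\Delta_j}\lesssim n^\kappa\eps.
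\end{equation}

The set $B_u\cup(T\setminus A)$ is a witness for $\alpha|_A$ at $u\in A$. Its distance from $u$ is $\gtrsim\Delta_j/n$, so on the cylinder the claim follows from Lemma~\ref{lemma:moment}(b). On the sphere, Lemma~\ref{lemma:moment}(a) gives
\[ [M_A]_{p_A,\Delta_j}\lesssim\eps\sum_{u\in A}\Bigl(1+\bigl(n\Delta_j/D(u)\bigr)^{3/2}+\Delta_j^{3/2}W(u,T\setminus A)\Bigr). \]
The first terms sum to $O(n^2)$. For each $u$, the second terms are bounded by a geometric series with sum $O(n^{3/2})$. For the third terms, $T\setminus A$ is the union of the sets split off from $u$ at levels $i\le j$. By subadditivity and Lemma~\ref{lemma:cut}, a split at level $i$ contributes in total $\lesssim\sum_{j\ge i}(n\Delta_j/\Delta_i)^{3/2}\lesssim n^{3/2}$. There are $O(n)$ points and splits, which proves Eq.~\ref{eq:tree}.

The jets $J(p_A,M_A)$ of the fine singletons at a large level sum to $F_\alpha$. Move the jets successively to the base points of their parents, adding moments, until the maximal cells are reached. By Lemma~\ref{lemma:jet}(a) and Eq.~\ref{eq:tree}, the total error is $O(n^\kappa\eps)$. The parent of a maximal cell $A$ of level $j$ contains a point where $D<2\Delta_j$, so $D(p_A)\le4\Delta_j$. By Eq.~\ref{eq:tree}, the jets of the maximal cells are as required.
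\end{proof}

\section{Classification of approximate $G$-SNNs}

For $g\in\Gamma$, we have $PJ(gu,gM)=PJ(u,M)$ and $[gM]_{gu,t}=[M]_{u,t}$. Let $\Pi_H$ be the Haar average of the matrices in a closed subgroup $H\le\Gamma$. If $H$ fixes $u$, it follows that
\begin{equation}\label{eq:avg}
PJ(u,\Pi_HM)=PJ(u,M),\qquad[\Pi_HM]_{u,t}\le[M]_{u,t}.
\end{equation}

\subsection{The symmetry scale}

\begin{proof}[Proof of Lemma~\ref{lemma:scale}]
Invariance is clear. If $t$ is admissible in the definition of $D_0(u)$, then $t+|u-u'|$ is admissible for $D_0(u')$. The other two terms defining $D$ are also $1$-Lipschitz. Finally, let $k=|S\cap\Gamma u|$. For small $t$ we have $N(u,t)=k$. Moreover, $k$ group elements that send $u$ to distinct points do the same to every $y$ near $u$. Thus $2|\Gamma y|>k$ for such $y$, and $D_0(u)>0$.
\end{proof}

\subsection{The symmetric part}

Put $r(u)=10^{-5}D(u)/(2n)$. A point $u\notin E$ is \emph{crowded} if $|S\cap B(u,t)|>20t/r(u)$ for some $t\ge r(u)$. It is \emph{anchored} if every uncrowded point of $\Gamma u$ is within $r(u)$ of $S$. Being anchored is a property of the orbit.

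\begin{lemma}\label{lemma:anchor}
Let $u$ be anchored, and write $D=D(u)$ and $r=r(u)$.
\begin{enumerate}
\item Some uncrowded point of $\Gamma u$ has exactly one point of $S$ within distance $100r$.
\item The set $H=\{g\in\Gamma:|gu-u|\le4r\}$ is a closed subgroup of index at most $N(u,D/20)$. As $g$ runs over a transversal of $\Gamma/H$, the points $gu$ are more than $198r$ apart, and every ball of radius $t\ge r$ contains $O(t/r)$ of them.
\item If $u'$ is anchored and $\dist(u',\Gamma u)>r+r(u')$, then $\dist(u',\Gamma u)>D/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega_y$ be the invariant probability measure on $\Gamma y$. Let $\beta$ be the largest of $1/(2n)$ and the numbers $1/|\Gamma y|$ for $y\in\UU\cap B(u,D/2)$, where $1/\infty=0$. Since $D/2<D_0(u)$,
\begin{equation}\label{eq:beta}
N(u,D/2)<2/\beta.
\end{equation}

\textbf{Growth of orbits.} We claim that if $\dist(u',\Gamma u)\le D/4$, then every ball $B$ of radius $t$ satisfies
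\begin{equation}\label{eq:growth}
\omega_{u'}(B)\le\beta\max\{1,\ t/(200r)\}.
\end{equation}
We may assume $|u'-u|\le D/4$. By invariance, it suffices to bound $a=\omega_{u'}(B(u',2t))$. Let $Z$ be the set of points of $\Gamma u'$ reachable from $u'$ by steps of length at most $2t$ within the orbit. Its translates are $2t$-separated and partition the orbit. They are thus finite in number, say $k$, and $a\le1/k$.

Suppose $Z\subset B(u',D/8)$. The point $y\in\UU$ nearest to the barycenter of $Z$ is unique, is within $D/4$ of $u'$, and is fixed by the stabilizer of $Z$. Hence $|\Gamma y|\le k$ and $a\le\beta$.

Otherwise a chain of steps leaves $B(u',D/8)$. For each integer $i\ge0$ with $7ti\le D/8$, it visits a point whose distance from $u'$ lies in $[7ti,7ti+2t]$. The balls of radius $2t$ about these points are disjoint, and each has measure $a$. Hence $a\le56t/D\le\beta t/(200r)$. This proves Eq.~\ref{eq:growth}.

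\textbf{Counting.} Let $(O,\omega)$ be either $(\Gamma u,\omega_u)$ or $(\Gamma u\cup\Gamma u',\omega_u+\omega_{u'})$, with $u'$ as above. Then $3r/4\le r(y)\le5r/4$ on $O$. Let $s:O\to(0,100r]$ be constant on orbits, let $j\in\{1,2\}$, and let $\beta'\ge\beta/2$. Suppose that every uncrowded $y\in O$ has at least $j$ points of $S$ within $s(y)$, and that $\omega\{y:|y-v|\le s(y)\}\le\beta'$ for every $v\in S$. We claim that
\begin{equation}\label{eq:count}
|\{v\in S:\dist(v,O)\le D/20\}|\ge j\,\omega(O)/\beta'.
\end{equation}

Apply Vitali's lemma to balls that exhibit the crowded points of $O$. This gives disjoint balls $B_i=B(y_i,t_i)$ with $t_i\ge3r/4$ and $|S\cap B_i|>16t_i/r$, such that $\Omega=\bigcup_iB(y_i,200t_i)$ contains all crowded points of $O$. By Eq.~\ref{eq:growth},
\[ j\,\omega(\Omega)\le\sum_i6\beta t_i/r\le\beta'\sum_i|S\cap B_i|. \]
A point $y\in O\setminus\Omega$ is uncrowded, and $B(y,100r)$ misses every $B_i$. Integrating over such $y$ bounds $j\,\omega(O\setminus\Omega)$ by $\beta'$ times the number of points of $S\setminus\bigcup_iB_i$ within $100r$ of $O$. Both $100r$ and $t_i<2nr/16$ are less than $D/20$. Adding the two bounds proves Eq.~\ref{eq:count}.

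\textbf{(a)} Suppose every uncrowded point of $\Gamma u$ had two points of $S$ within $100r$. By Eq.~\ref{eq:growth}, we could apply Eq.~\ref{eq:count} with $j=2$, $s=100r$, and $\beta'=\beta$, contradicting Eq.~\ref{eq:beta}. So some uncrowded point has at most one. It has at least one because $u$ is anchored.

\textbf{(b)} Put $a=\omega_u(B(u,2r))$. Apply Eq.~\ref{eq:count} with $j=1$, $s=r$, and $\beta'=\max\{a,\beta/2\}$. Together with Eq.~\ref{eq:beta}, this gives $a>\beta/2$ and $1/a\le N(u,D/20)$.

If $4r<|gu-u|\le198r$, then $B(u,2r)$ and $B(gu,2r)$ are disjoint subsets of $B(u,200r)$. This gives $2a\le\beta$ by Eq.~\ref{eq:growth}, a contradiction. A product of two elements of $H$ moves $u$ by at most $8r$, so it lies in $H$. Thus $H$ is a closed subgroup of Haar measure at least $a$, and the index and separation bounds follow. Each transversal point in a ball of radius $t$ contributes mass greater than $\beta/2$ to the concentric ball of radius $t+4r$. Equation~\ref{eq:growth} now bounds their number.

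\textbf{(c)} Suppose $\dist(u',\Gamma u)\le D/4$. Take $O=\Gamma u\cup\Gamma u'$ and $s(y)=r(y)$. For each $v$, the set $\{y\in O:|y-v|\le s(y)\}$ meets at most one of the two orbits. Hence Eq.~\ref{eq:count} applies with $j=1$ and $\beta'=\beta$. Since $\omega(O)=2$, it contradicts Eq.~\ref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:part}]
\textbf{Construction.} Choose a maximal family of anchored points $p_k\in S$ with $\dist(\Gamma p_k,\Gamma p_l)>r_k+r_l$ for $k\ne l$, where $r_k=r(p_k)$. By Lemma~\ref{lemma:anchor}(c),
\begin{equation}\label{eq:apart}
\dist(\Gamma p_k,\Gamma p_l)>\tfrac14\max\{D(p_k),D(p_l)\}.
\end{equation}
The sets $S_k=\{v\in S:\dist(v,\Gamma p_k)\le D(p_k)/20\}$ are therefore disjoint. Replace $p_k$ by the translate given by Lemma~\ref{lemma:anchor}(a). Then $p_k$ is uncrowded, $S\cap B(p_k,100r_k)=\{v_k\}$, and $|v_k-p_k|\le r_k$. Let $\Gamma_k$ be the subgroup given by Lemma~\ref{lemma:anchor}(b) for $p_k$, so that $|\Gamma:\Gamma_k|\le|S_k|$.

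Let $T_k$ consist of the points $gv_k$, with $g$ in a fixed transversal of $\Gamma/\Gamma_k$. Let $\nu$ give mass $\mu(v_k)$ to each point of $T_k$. Then $\alpha=\mu-\nu$ is supported on $T=S\cup\bigcup_kT_k$, which has at most $4n$ points and avoids $E$.

\textbf{Small measures.} In settings (b) and (c), the measure $\lambda_g=\mu-g\mu$ is small for every $g\in\Gamma$. In setting (b), this uses the orthogonality of even and odd functions. In setting (a), the affine term of $f$ is a jet at $e$. By Eq.~\ref{eq:jet}, it is within $\eps$ of $F_{\mu'}$ for an even measure $\mu'$ on at most four points arbitrarily close to $E$. Then $\lambda_g=(\mu+\mu')-g(\mu+\mu')$ is small. It differs from $\mu-g\mu$ on at most eight \emph{extra points}, which we may assume to be at least $D(u)/2$ from every $u\in T$. We include the extra points in all witnesses below without further mention.

Call a set \emph{sparse at $u$} if $W(u,\cdot)\lesssim r(u)^{-3/2}$ for that set. This holds for $O(n)$ points at distance $\gtrsim D(u)$ from $u$, and so for the extra points. By summing over dyadic shells, it also holds for a set at distance $\gtrsim r(u)$ that has $O(t/r(u))$ points in each $B(u,t)$.

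\textbf{Part (c).} We must find a sparse witness at each $u\in T$. Call $k$ \emph{near} if $\dist(u,\Gamma p_k)\le D(u)/10$. In that case $0.9D(u)\le D(p_k)\le1.1D(u)$, so by Eq.~\ref{eq:apart} at most one index is near. For every $k$, we have
\begin{equation}\label{eq:rk}
r_k\le10^{-5}\bigl(D(u)+\dist(u,\Gamma p_k)\bigr).
\end{equation}
If $k$ is not near, this gives $\dist(u,T_k)\ge D(u)/20$. The union of those $T_k$ is thus sparse at $u$.

\emph{Case 1: $\dist(u,\Gamma p_k)\le10r_k$ for some $k$.} By Eq.~\ref{eq:rk}, this $k$ is near. Choose $g$ in its transversal with $|u-gp_k|\le14r_k$. Apart from the extra points, $\lambda_g-\alpha=\nu-g\mu$, and the masses at $gv_k$ cancel. The other points of $gS$ are more than $86r_k$ from $u$, and they form a sparse set because $p_k$ is uncrowded. The other points of $T_k$ form a sparse set by Lemma~\ref{lemma:anchor}(b). So $(gS\cup\bigcup_lT_l)\setminus\{gv_k\}$ is a sparse witness.

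\emph{Case 2: $\dist(u,\Gamma p_k)>10r_k$ for all $k$.} Then $u\in S$. If $u$ were anchored, maximality would give $\dist(u,\Gamma p_k)\le r(u)+r_k$ for some $k$. Since $r$ is $10^{-5}$-Lipschitz, that distance would be at most $3r_k$. So $u$ is not anchored, and some $g^{-1}u$ is uncrowded and more than $r(u)$ from $S$. Then $gS$ is sparse at $u$. If $k$ is near, then $\dist(u,T_k)>9r_k$, and $T_k$ is sparse by Lemma~\ref{lemma:anchor}(b). Using $\lambda_g$ again, $gS\cup\bigcup_lT_l$ is a sparse witness.

\textbf{Parts (a) and (b).} Fix $k$, and write $v=v_k$ and $\Pi=\Pi_{\Gamma_k}$. Let $\eta=\max_{g\in\Gamma_k}|gv-v|\le6r_k$. Then $|\Pi v-v|\le\eta$. As $\Pi$ is a self-adjoint projection for $\ip\cdot\cdot$, we also have $1-\eta^2\le\ip{\Pi v}{\Pi v}\le1$. The point $q_k=\Pi v/\ip{\Pi v}{\Pi v}^{1/2}\in\UU$ is fixed by $\Gamma_k$ and satisfies $|q_k-v|\le\eta+\eta^2|v|\le2\eta$. Hence $|q_k-p_k|\le13r_k$, which gives (a).

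Define $\gamma_k$ by $\gamma_kq_k=|\Gamma:\Gamma_k|\,\mu(v)\Pi v$. The contribution of $T_k$ to $PF_\nu$ is $|\Gamma:\Gamma_k|\,PJ(v,\mu(v)v)$. If $\eta=0$, this equals $PJ(q_k,\gamma_kq_k)$. Otherwise, by Lemma~\ref{lemma:jet}(a) and Eq.~\ref{eq:avg}, the two differ by $O(|\Gamma:\Gamma_k|\,[\mu(v)v]_{v,\eta})$.

Choose $g\in\Gamma_k$ with $|gv-v|=\eta$. The measure $\lambda_g$ shows that $B=(S\setminus\{v\})\cup gS$ is a witness at $v$ for the point mass $\mu(v)\delta_v$. Apart from $gv$, its points are more than $95r_k$ from $v$, and they form a sparse set because $p_k$ is uncrowded. So $W(v,B)\lesssim\eta^{-3/2}$. Lemma~\ref{lemma:moment} with $A=\{v\}$ and $\Delta=\eta$ gives $[\mu(v)v]_{v,\eta}\lesssim n^{\kappa-1}\eps$. Since $\sum_k|\Gamma:\Gamma_k|\le2n$, part (b) follows.
\end{proof}

\subsection{The classification theorem}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Put $\eps=\|f-Pf\|$. If $\eps=0$, we argue as \citet{ao22} do. The hyperplanes on which $f$ is not differentiable and the jumps of its gradient determine $\mu$. So $\mu$ is $\Gamma$-invariant, $f-F_\mu$ is invariant and affine, and $h=f$ has the form of Eq.~\ref{eq:classified}.

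Now let $\eps>0$. It suffices to approximate $PF_\mu$ within $O(n^\kappa\eps)$, since we can then add the average of the affine term of $f$. Apply Lemma~\ref{lemma:part}, and apply Lemma~\ref{lemma:compress} to $\mu-\nu$ on its set $T$. Recall that $P$ is a contraction.

\textbf{Collecting the jets.} Go through $T$ by increasing $D$. Select a point $u$ if it is more than $10D(u)$ from the orbits of all earlier selected points. Call the selected points $u_1,u_2,\dots$, and put $D_i=D(u_i)$. Then
\begin{equation}\label{eq:regions}
\dist(\Gamma u_i,\Gamma u_l)>10\max\{D_i,D_l\}\qquad(i\ne l).
\end{equation}
Every $p\in T$ is within $10D(p)$ of some $gu_i$ with $D_i\le D(p)$. Move each jet from Lemma~\ref{lemma:compress} to such a point by Lemma~\ref{lemma:jet}(a), and use $PJ(gu_i,M)=PJ(u_i,g^{-1}M)$. Adding the moments at each $u_i$ gives vectors $M_i$ for which
\begin{equation}\label{eq:collected}
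\Bigl\|PF_\mu-\sum_iPJ(u_i,M_i)-\sum_kPJ(q_k,\gamma_kq_k)\Bigr\|+\sum_i\delta_i\lesssim n^\kappa\eps,\qquad\delta_i=[M_i]_{u_i,D_i}.
\end{equation}
We now remove the $i$th jet at a cost of $O(\delta_i)$, plus an arbitrarily small error.

If $D_i=1/(20|u_i|)$, then Lemma~\ref{lemma:jet}(b) replaces it by zero or an affine function. If $D_i=\dist(u_i,E)$, we move it to $E$, where it is affine. Neither case uses any neurons, and no affine term is created in setting (b).

For each remaining $i$, we have $D_i=D_0(u_i)$. Hence there is $y_i\in\UU\cap B(u_i,2D_i)$ with
\[ 2|\Gamma y_i|\le|R_i|,\qquad R_i=\{v\in S:\dist(v,\Gamma u_i)\le2D_i\}. \]
Let $I_i=\{k:S_k\cap R_i\ne\emptyset\}$. For $k\in I_i$, Lemma~\ref{lemma:part}(a) shows that $t=\dist(q_k,\Gamma u_i)$ satisfies $t\le2D_i+(D_i+t)/10$, so $t\le3D_i$. By Eq.~\ref{eq:regions}, the sets $R_i$ are pairwise disjoint, and so are the sets $I_i$. After translating $q_k$ and conjugating $\Gamma_k$, we may assume $|q_k-u_i|\le3D_i$ for $k\in I_i$. Lemma~\ref{lemma:jet}(a) then gives $[M_i]_{q_k,D_i}\le C_1\delta_i$ with $C_1$ absolute. Put
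\[ \sigma_k=[\gamma_kq_k]_{q_k,D_i},\qquad\Sigma_i=\sum_{k\in I_i}\sigma_k. \]

\textbf{Light case: $\Sigma_i\le2C_1\delta_i$.} Move $J(u_i,M_i)$ and all $J(q_k,\gamma_kq_k)$ with $k\in I_i$ to $y_i$. The distances are at most $5D_i$, so the cost is $O(\delta_i+\Sigma_i)=O(\delta_i)$. By Eq.~\ref{eq:avg}, we may take the resulting moment to be fixed by the stabilizer of $y_i$. By Eq.~\ref{eq:jet}, the jet is then approximated arbitrarily well by two neurons fixed by that stabilizer. Their orbits have total size at most $2|\Gamma y_i|\le|R_i|$.

\textbf{Heavy case: $\Sigma_i>2C_1\delta_i$.} Split $M_i$ into the parts $(\sigma_k/\Sigma_i)M_i$ for $k\in I_i$, and move each part to $q_k$. This costs $O(\delta_i)$. By Eq.~\ref{eq:avg}, we may replace the $k$th part by $V_k=(\sigma_k/\Sigma_i)\Pi_{\Gamma_k}M_i$, and
\[ [V_k]_{q_k,D_i}\le C_1\delta_i\sigma_k/\Sigma_i\le\sigma_k/2. \]
Lemma~\ref{lemma:jet}(c) replaces $J(q_k,\gamma_kq_k+V_k)$ by a single neuron fixed by $\Gamma_k$. Its orbit has size at most $|S_k|$. The total cost over $k\in I_i$ is $O(\delta_i)$.

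\textbf{Counting neurons.} An index $k$ that lies in no $I_i$ keeps its neuron $\gamma_k|q_k\cdot z|$, whose orbit also has size at most $|S_k|$. By Eq.~\ref{eq:collected}, we have approximated $PF_\mu$ within $O(n^\kappa\eps)$ by an invariant affine function plus a combination of averaged neurons $P|u\cdot z|$. These satisfy
\[ \sum_u|\Gamma u|\le\sum_{i\text{ light}}|R_i|+\sum_{k\text{ in no light }I_i}|S_k|\le|S|\le2n, \]
because the sets in the middle expression are pairwise disjoint. A neuron $u\in E$ is constant and joins the affine term. For any other $u$, let $H$ be the stabilizer of $\pm u$ in $G$. Then $|G:H|=|\Gamma u|/2$, and $P|u\cdot z|$ is a summand of Eq.~\ref{eq:classified}. The total width is therefore at most $n$.
\end{proof}

\section{Examples}

\subsection{The cyclic rotation group}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
Let $G$ be generated by the rotation through $\pi/(n'+1)$, where $n'=n$ in part (a). The orbit of a line contains $n'+1$ directions. The set on which a $G$-SNN of width at most $n'$ is not differentiable is an invariant union of at most $n'$ lines, so it is empty. Such a network is affine and invariant, and hence constant.

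Write $X=|X|\Theta$, where $\Theta$ is uniform on the circle and independent of $|X|$. A bias-free $f$ has variance at least $\operatorname{Var}(|X|)\,\EE f(\Theta)^2$. So if $f(x)\gtrsim n|x|$, then $f$ is at distance $\gtrsim n$ from the constants. If it also has width at most $n$, it cannot be invariant.

\textbf{(a)} Let $\vartheta=\pi/(n+1)$ and $w_j=(\cos j\vartheta,\sin j\vartheta)$. The function $\phi(x)=\sum_{j=0}^n|w_j\cdot x|$ is invariant, and $\phi(x)\ge\sum_j(w_j\cdot x)^2/|x|=(n+1)|x|/2$. Since $w_{-1}=-w_n$, the network
\[ f(x)=\sum_{j=1}^n|w_j\cdot x|+\frac{|w_1\cdot x|+|w_{-1}\cdot x|}{2\cos\vartheta} \]
has width $n$. As $w_1+w_{-1}=2\cos\vartheta\,w_0$, we have $f\ge\phi$, with equality unless $w_1\cdot x$ and $w_{-1}\cdot x$ have opposite signs. This happens on a double wedge of probability $2\vartheta/\pi$, on which $f-\phi\le4\vartheta|x|$. Hence $\|f-Pf\|\le\|f-\phi\|\lesssim n^{-3/2}$.

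\textbf{(b)} Use instead $\vartheta=\pi/n$ and $f(x)=\sum_{j=0}^{n-1}|w_j\cdot x|$. Summing the cosines gives
\[ \cot(\vartheta/2)\le f(x)/|x|\le1/\sin(\vartheta/2). \]
The two bounds have order $n$ and differ by $\tan(\vartheta/4)$. Since $|x|$ is invariant, $\|f-Pf\|\lesssim1/n$.
\end{proof}

\subsection{The symmetric group}

\begin{proof}[Proof of Cor.~\ref{cor:sym}]
Let $w$ be a weight vector of $h$. The line $\RR w$ has fewer than $\binom m2$ translates. If $w$ had three distinct entries, it would have at least $m(m-1)$ translates, spanning at least $\binom m2$ lines.

Suppose $w$ has two distinct entries, with multiplicities $k$ and $m-k$, where $2\le k\le m-2$. Its translates span $\binom mk$ lines, or possibly half as many when $k=m/2$. For $m\ge7$, this is again at least $\binom m2$.

Thus all entries of $w$ but at most one are equal, and $w\cdot x$ is a linear combination of some $x_i$ and $x_1+\dots+x_m$. Each summand of Eq.~\ref{eq:classified} therefore has the stated form, and so does the invariant affine term.
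\end{proof}

\end{document}
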